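# The Price of Convex Territories in Multi-Robot Information Gathering

Claude

*Autonomous unpublished manuscript*

## Abstract

Robots can execute an information gathering mission without colliding or communicating if each stays in its own convex territory. We determine how much mission time this restriction costs in the worst case. We consider $m$ identical point robots in an obstacle-free space of fixed dimension $d\ge2$, a monotone submodular objective, and sensing sites of which no three are collinear. If each territory must contain its robot's starting point and no information may be lost, the optimal slowdown relative to unrestricted planning is $\Theta(\log m/\log\log m)$. If a fraction $\varepsilon\le1/2$ of the information may be lost, the optimal slowdown in the plane is $\Theta(\min\{1/\varepsilon,\log m/\log\log m\})$. The same trade-off holds in higher dimensions up to an additive $O(\log^\eta m)$, for any fixed $\eta>0$. If robots may first relocate to their regions, the slowdown is constant. The partitions are constructed from a given unrestricted plan, with no assumption on how the sites are distributed.

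## 1 Introduction

Dividing the workspace is one of the simplest ways to coordinate a large robot team. Each robot receives a convex region, plans a tour inside it, and can then ignore its teammates. Before adopting this architecture, a designer needs to know how much performance it gives up.

Patten, Fitch and Sukkarieh [Patten *et al.*, 2013] applied partitioning to submodular information gathering. Their information guarantee is $(1-1/e)/m$ for $m$ robots. Their time bound is derived from the asymptotic length of a random tour and is not a comparison with the best team plan. They left open whether partitioning can be extended to give time-optimal performance, as it does in dynamic vehicle routing, and proposed 3D workspaces as future work.

In this paper, we compare convex partitions directly with unrestricted plans, for point robots in obstacle-free space and sites with no three collinear. The answer depends on when the robots must be separated.

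If robots may first travel to their regions, as in [Patten *et al.*, 2013], any plan can be converted to a partitioned plan with the same information and a constant-factor increase in time. Robots may, however, cross each other's paths on the way to their regions.

To separate the robots for the whole mission, each region must contain its robot's starting point. We prove that the worst-case slowdown is then $\Theta(\log m/\log\log m)$ in every fixed dimension $d\geq 2$. In the plane we also determine the full trade-off with information: giving up a fraction $\varepsilon$ reduces the slowdown to $\Theta(1/\varepsilon)$ whenever that is smaller. Our constructions select the sites first and partition afterwards, so they can be combined with any selection method.

The main difficulty arises beyond two dimensions. A planar tour that is cut by a line can be repaired cheaply along that line. In three dimensions there is no such repair, and the starting points restrict which cuts are allowed. We construct a rotating family of cuts, all of which are cheap, and find one among them that also divides the robots correctly.

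## 2 Related Work

Greedy selection achieves a fraction $1-1/e$ of the optimum for a monotone submodular objective under a cardinality constraint [Nemhauser *et al.*, 1978]. Sequential allocation extends single-robot informative path planners to teams [Singh *et al.*, 2009]. For a given set of sites, the minimum mission time can be approximated within a constant [Even *et al.*, 2004]. None of these methods separates the robots.

Equitable partitions preserve the performance of single-vehicle policies in stochastic routing under heavy load [Pavone *et al.*, 2011]. The closest work to ours is that of Carlsson and co-authors [Carlsson *et al.*, 2009; 2010; Carlsson, 2012]. They construct planar partitions with one depot per region that are asymptotically optimal or balanced as the number of random sites grows. Our bounds hold for finite worst-case instances. Hwang et al. [Hwang *et al.*, 2014] study partitions chosen without knowledge of the sites, with total distance as the objective. Berendsohn et al. [Berendsohn *et al.*, 2025] study balanced splitting of a planar tour, without depots or convexity.

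Any $d$ absolutely continuous measures in $\mathbb R^d$ have a common convex equipartition [Bespamyatnikh *et al.*, 2000; Soberón, 2012; Karasev *et al.*, 2014]. Our planar splitting argument is a simple variant of this idea, combined with the tour patching of [Karp, 1977]. In higher dimensions these theorems do not bound the tour lengths in the cells.

We also borrow several techniques. These are random grids [Arora, 1998], region growing [Awerbuch and Peleg, 1990], the local lemma for padded partitions [Gupta *et al.*, 2003; Filtser, 2019], and bisection by a rotating hyperplane [Lovász and Simonovits, 1993].

## 3 Problem Statement

Fix $d\ge2$. There are $m$ point robots moving at unit speed in $\mathbb R^d$, and robot $i$ starts and finishes at its *depot* $q_i$. There is a finite set of sensing *sites*, each of which takes time $s\ge0$ to observe.

Throughout, depots and sites are distinct points and no three sites are collinear. An arbitrarily small perturbation ensures this. Some such assumption is necessary: if all points lie on one line, with the depots to the left of the sites, only one convex territory can reach a site.

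The information in a set of sites is given by a monotone submodular function $f$ with $f(\emptyset)=0$. An example is the mutual information between a state and observations that are conditionally independent given that state.

Let $\tau(S)$ be the length of a shortest closed tour through $S$, and let $\operatorname{work}(S)=\tau(S)+s|S|$. A *plan* assigns a set of sites $S_i$ to each robot. Its information is $f(\bigcup_iS_i)$ and its time is

$$T=\max_i\big(\tau(S_i\cup\{q_i\})+s|S_i|\big).$$

A plan is *partitioned* if $\mathbb R^d$ can be covered by closed convex cells $C_1,\dots,C_m$ with disjoint interiors such that $S_i\subset\operatorname{int}C_i$. It is *territorial* if the cells can be chosen so that also $q_i\in\operatorname{int}C_i$. The tours of a territorial plan are disjoint, so the robots cannot collide whatever their timing. All tours stay in the convex hull of the input, so the results apply to any convex workspace.

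The *price of territories* $\rho_d(m,\varepsilon)$ is the infimum of the numbers $\rho$ with the following property. In every instance, every plan of time $T$ can be replaced by a territorial plan of time at most $\rho T$ that has at least a fraction $1-\varepsilon$ of its information.

Logarithms are natural. Implied constants depend only on $d$ and on a fixed parameter $\eta\in(0,1]$.

## 4 Information Gathering and Tour Length

We begin with the known results that we use. If a random subset $S\subseteq P$ contains each site of $P$ with probability at least $1-\varepsilon$, then

$$\mathbb E f(S)\ge(1-\varepsilon)f(P). \tag{1}$$

To see this, order $P$ and give each site its marginal gain over its predecessors. These gains are non-negative and sum to $f(P)$. By submodularity, $f(S)$ is at least the sum of the gains of its members.

Any $n$ points in a set of diameter $D$ have a tour of length $O(Dn^{1-1/d})$ [Few, 1955]. We also need a finer description of tour length. For a dyadic cube $Q$ of side $\ell_Q$, let $3Q$ be the concentric cube of side $3\ell_Q$. Let $\beta_S(Q)\ell_Q$ be the least radius of a cylinder about a line that contains $S\cap3Q$. The travelling salesman theorem of Jones and Okikiolu [Jones, 1990; Okikiolu, 1992] states that

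$$\tau(S)=\Theta\Big(\operatorname{diam}S+\sum_Q\beta_S(Q)^2\ell_Q\Big). \tag{2}$$

The number $\beta_S(Q)$ is $O(1)$ and is monotone in $S$. If $\operatorname{diam}S=O(\ell_0)$, the cubes with $\ell_Q\ge\ell_0$ contribute a geometric series of sum $O(\ell_0)$.

Three further tools are needed.

* **Centrepoints** [Rado, 1946]. For a compactly supported measure of mass $L$ in $\mathbb R^d$, there is a point such that every closed half-space containing it has mass at least $L/(d+1)$.
* **John ellipsoids** [John, 1948]. Every non-empty compact convex set $K$ satisfies $o+\mathcal E\subseteq K\subseteq o+d\mathcal E$ for a point $o$ and a centred, possibly degenerate, ellipsoid $\mathcal E$.
* **The local lemma** [Moser and Tardos, 2010]. Consider finitely many events determined by independent variables. Suppose each has probability at most $1/(e(\Delta+1))$ and shares variables with at most $\Delta$ others. Then all can be avoided. Resampling the variables of events that occur achieves this in an expected number of steps linear in the number of events.

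## 5 Partitioning Algorithm

The construction is given in Alg. 1. It first divides space into convex *districts*, each with enough robots for its work. The districts form a *power diagram*: each centre $c$ has a weight $\omega_c$, and a point $x$ belongs to the centre that minimises $|x-c|^2-\omega_c$. A cubic grid is a special case. Each district is then split independently by Alg. 2, using a load function $\Phi$ and a constant $L_0$ defined below.

**Algorithm 1** Territorial Information Gathering

**INPUT:** depots, a plan with sites $P$ and time $T$, tolerance $\varepsilon$

1. Rescale so that $T=1$.
2. If $1/\varepsilon<\log m/\log\log m$, take a randomly shifted grid of side $d/\varepsilon$, and discard every site separated from its robot's depot. Otherwise take the power diagram of Lemma 1.
3. Delete the centres of the districts that contain no depot.
4. For each district in parallel, run *Split* on its depots and sites, and intersect the resulting cells with the district.
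5. Each robot tours the remaining sites in its own cell.

**Algorithm 2** Split

**INPUT:** a convex cell $C$

1. If $\Phi(C)\le L_0$, separate the depots in $C$ by hyperplanes that avoid all sites and depots, and stop.
2. Otherwise rotate a hyperplane until both sides have enough depots for their load.
3. Run *Split* on both sides.

**Theorem 1** (Price of Territories)**.** *Fix $d\ge2$ and $\eta\in(0,1]$. For $m\ge16$ and $0\le\varepsilon\le1/2$, let $\Lambda=\min\{1/\varepsilon,\log m/\log\log m\}$, where $1/0=\infty$. In the model of Section 3,*

$$\rho_d(m,\varepsilon)=\Omega(\Lambda)\qquad\text{and}\qquad\rho_d(m,\varepsilon)=O(\Lambda+\log^\eta m).$$

*For $d=2$ the term $\log^\eta m$ can be omitted. In particular, $\rho_2(m,\varepsilon)=\Theta(\Lambda)$, and $\rho_d(m,0)=\Theta(\log m/\log\log m)$ for every $d\ge2$.*

The lower bound is proved in Section 6. The upper bound follows from two lemmas, which are proved in Sections 5.1–5.3.

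**Lemma 1** (Districts)**.** *Let $M\ge2$. Put $G(r)=2r$ for $r<M^{2d}$, and $G(r)=Mr$ otherwise. There is a power diagram with no site or depot on a cell boundary, whose cells have diameter $O(\log M+\log m/\log M)$, such that every cell containing $r$ depots is within distance $1$ of at most $G(r)$ depots.*

**Lemma 2** (Splitting)**.** *Suppose a set $P$ of sites and $r\ge1$ depots lie in a set of diameter $D$. These $r$ robots have a territorial plan that observes $P$ in time*

$$O\Big(D+s+\frac{\operatorname{work}(P)}{r}\log^\eta(e+r)\Big).$$

*For $d=2$ the logarithmic factor can be omitted.*

*Proof of the upper bound in Theorem 1.* We may assume that the given plan observes a non-empty set $P$ and has $T=1$. Then $s\le1$, and each site of $P$ is within distance $1/2$ of its robot's depot.

Consider a district of diameter at most $D$, where $D\geq1$. Suppose its retained sites $P'$ are observed by $n$ robots in the given plan. Joining their tours by a tour of their depots gives

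$$\operatorname{work}(P')=O(n+Dn^{1-1/d}). \tag{3}$$

For the random grid, each site is discarded with probability at most $\varepsilon$. By (1), some shift retains a fraction $1-\varepsilon$ of the information. A district with $r$ depots has $n\le r$ and $D=O(1/\varepsilon)$. For $r\geq1$, Lemma 2 gives time

$$O\big(D+(1+Dr^{-1/d})\log^\eta(e+r)\big)=O(1/\varepsilon+\log^\eta m),$$

or $O(1/\varepsilon)$ in the plane.

For the power diagram, take $M=2\sqrt{\log m}$, so that $D=O(\log m/\log\log m)$. No site is discarded, and $n\le G(r)$. In both cases of the definition of $G$, we have $n\le Mr$ and $n^{1-1/d}\le2r^{1-1/(2d)}$. For $r\geq 1$, Lemma 2 with exponent $1/4$ gives time

$$O\big(D+(M+Dr^{-1/(2d)})\log^{1/4}(e+r)\big)=O(D+\log^{3/4}m)=O\Big(\frac{\log m}{\log\log m}\Big).$$

In either construction, a district with no depot has no retained site. Deleting the centres of such districts enlarges the others, keeps them convex, and gives them no new depots or retained sites. Intersecting each enlarged district with its partition from Lemma 2 gives the $m$ territories. □

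### 5.1 Forming Districts

*Proof of Lemma 1.* Let $k$ be a positive integer and $a=9\sqrt d\,(k+1)$. Place the centres on a cubic lattice of spacing $a$. Use weights $\omega_c=9\sqrt d\,a\,t_c$ with $t_c\in\{1,\dots,k+1\}$, so that $0\le\omega_c\le a^2$. After a generic translation of the lattice, no site or depot lies on a cell boundary for any choice of these weights.

A point $x$ in the cell of $c$ satisfies $|x-c|^2\le da^2/4+a^2\le da^2$, by comparison with its nearest centre. Suppose $|y-c|\le\sqrt d\,a+1$ and a centre $c'$ ties with or beats $c$ at $y$. Then $|y-c'|\le|y-c|+a$, so $|c-c'|\le4\sqrt d\,a$.

This has two consequences. First, the cell of $c$ depends on only $O(1)$ nearby weights. Second, for each such $c'$ the function $|y-c|^2-|y-c'|^2$ is $8\sqrt d\,a$-Lipschitz in $y$. Increasing $t_c$ by one therefore makes the new cell contain the unit neighbourhood of the old cell.

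Fix all other weights, and let $n(t)$ count the depots in the cell of $c$ when $t_c=t$. Call $t\le k$ *bad* if $n(t+1)>G(n(t))$. The sequence $n(t)$ is non-decreasing and at most $m$. Hence there is at most one bad value with $n(t)=0$, there are $O(\log M)$ with $1\le n(t)<M^{2d}$, and there are at most $\log m/\log M$ others.

Choose the $t_c$ independently and uniformly from $\{1,\dots,k\}$. Only $O(m)$ centres are close enough to a depot to receive a bad value. Each such event shares variables with $O(1)$ others. If $k$ is a sufficiently large multiple of $\log M+\log m/\log M$, the local lemma gives a choice with no bad value. □

### 5.2 Splitting in the Plane

Write $r(C)$ for the number of depots in $C$, and $H'$ for the closed half-space opposite to a closed half-space $H$. In both proofs of Lemma 2, we rescale so that $D,s\le1$, and start from a cube $C_0$ of side $3$ with all sites and depots in its interior. All cuts avoid the sites and depots. Applying the same cuts to $\mathbb R^d$ instead of $C_0$ gives a partition of the whole space.

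*Proof of Lemma 2 for $d=2$.* Take $D+s+\operatorname{work}(P)/r$ as the unit of length and time. Let $\Gamma$ be a minimum spanning tree of $P$, and define the measure

$$\Phi(C)=\operatorname{length}(\Gamma\cap C)+s|P\cap C|.$$

We maintain the invariant $r(C)\ge\max\{1,\Phi(C)-2\}$, which holds for $C_0$.

Suppose $L=\Phi(C)>L_0=18$. Every line has mass at most $3$, since it contains at most two sites and one edge. By compactness, every line passing sufficiently close to a centrepoint of $\Phi|_C$ has mass at least $L/3-4>2$ on each side within $C$. Choose a pivot this close to the centrepoint that lies on no line through two of the sites and depots.

Rotate a half-plane $H$ about the pivot, and call $r(C\cap H)-\Phi(C\cap H)+2$ its *surplus*. The surpluses of $H$ and $H'$ sum to at least $2$. Their difference is negated by a half turn and has jumps of size at most $2$. At some position that avoids the sites and depots, both surpluses are therefore non-negative. Each side has mass greater than $2$ and so contains a depot. Both sides satisfy the invariant and have fewer depots than $C$, so the recursion terminates.

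In a cell with $\Phi(C)\le L_0$, either $\Gamma\subset C$ or $(\Gamma\cap C)\cup\partial C$ is connected. Doubling the connected set shows that $\operatorname{work}(P\cap C)=O(1)$. However this cell is divided among its depots, each robot needs time $O(1)$. □

### 5.3 Splitting in Higher Dimensions

We build the load function from the terms of (2). A cube is charged to a cell according to the two-dimensional size of their intersection, which we measure by random shadows.

Let $u_1,u_2$ be independent and uniform in the unit ball of $\mathbb R^d$. Write $U=(u_1,u_2)$ and $\pi x=(u_1\cdot x,u_2\cdot x)$. For a compact convex set $K$, define

$$A_K(U)=\operatorname{area}(\pi K),\qquad V(K)=\mathbb E A_K(U).$$

On any fixed two-dimensional plane, $\pi$ multiplies areas by a random factor $J\in[0,1]$ whose distribution does not depend on the plane. This factor is the absolute determinant of two independent planar vectors with bounded densities in the unit disc. Hence $\mathbb EJ^{-1/2}<\infty$.

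Let $\alpha(K)$ be the largest area of a triangle in $K$. A planar convex set has at most four times the area of its largest inscribed triangle. Taking $J$ for the plane of a largest triangle in $K$, we obtain

$$J\alpha(K)\le A_K(U)\le4\alpha(K),\qquad V(K)=\Theta(\alpha(K)). \tag{4}$$

Suppose $K$ has non-empty interior, and let its John ellipsoid $o+\mathcal E$ have semi-axis vectors $v_1,\dots,v_d$. The *anchors* of $K$ are the $2d$ points $o\pm\lambda v_i$, for any chosen $\lambda\in[1/4,1/2]$.

**Lemma 3** (Shadows)**.** *For every $\xi>0$ there is $p=p(\xi,d)\ge1$ such that, for every compact convex $K$ with non-empty interior, the following holds with probability at least $1-\xi$. Every closed half-space $H$ that has its normal in $\operatorname{span}(u_1,u_2)$ and omits an anchor of $K$ satisfies*

$$V(K\cap H)^p\le\xi\,V(K)^p.$$

*Proof.* Choose $\kappa>0$ with $\Pr(J<\kappa)\le\xi$. By (4), $A_K(U)\ge\kappa\alpha(K)$ with probability at least $1-\xi$. Fix such a $U$ and a half-space $H$ as in the statement. Then $H$ is the preimage under $\pi$ of a half-plane.

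If $x$ is an omitted anchor, then $x+\mathcal E/2\subseteq K$, and at least half of the shadow of this ellipsoid lies outside the half-plane. Thus

$$A_K(U)-A_{K\cap H}(U)\ge\frac{A_K(U)}{8d^2}\ge\frac{\kappa\,\alpha(K)}{8d^2}.$$

Now keep $H$ fixed and vary $U$. The area $A_K(U)$ is the integral over $t$ of the length of the range of $u_1\cdot x$ on $K\cap\{u_2\cdot x=t\}$. It is therefore a seminorm in $u_1$, and likewise in $u_2$. By (4), both $A_K$ and $A_{K\cap H}$ are $4\alpha(K)$-Lipschitz in each argument.

Their difference is non-negative everywhere. It is at least $\kappa\alpha(K)/(16d^2)$ on a neighbourhood of the original $U$, whose probability is bounded below in terms of $\kappa$ and $d$. Taking expectations gives $V(K\cap H)\le(1-c)V(K)$ with $c=c(\xi,d)>0$. Choose $p$ with $(1-c)^p\le\xi$. □

We now fix the constants in order. Put $\gamma=1/(6d)$, and choose $\theta\in(0,1/2)$ with

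$$(1+\theta)(1-\gamma)^\eta<1-2\theta. \tag{5}$$

Put $\xi=\theta/(5d(d+1))$ and take $p$ from Lemma 3. Let $g(x)=\log^\eta(e+x)$ and $F(x)=xg(x)$. Differentiation shows that $F$ is increasing and convex on $[0,\infty)$, with $F'\le2g$.

For a dyadic cube with $\ell_Q\le1$, let $w_Q=\beta_P(Q)^2\ell_Q=O(\ell_Q)$. Only finitely many $w_Q$ are positive. Let $Q^*$ be the concentric cube of side $14d\,\ell_Q$. For a full-dimensional convex polytope $C\subseteq C_0$, define

$$\Phi(C)=s|P\cap C|+\sum_Q\varphi_Q(C),\qquad\varphi_Q(C)=w_Q\left(\frac{V(C\cap Q^*)}{V(Q^*)}\right)^p, \tag{6}$$

with $\varphi_Q(C)=0$ if $C\cap Q^*$ has empty interior. Each term is monotone in $C$.

**Lemma 4** (Load Bounds Work)**.** $\operatorname{work}(P\cap C)=O(1+\Phi(C))$.

*Proof.* Let $S=P\cap C$. By (2), it suffices to bound $\sum\beta_S(Q)^2\ell_Q$ over the cubes with $\ell_Q\le1$ and $S\cap3Q\ne\emptyset$.

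Let $[a,b]$ be a diameter of $C$. Every point of $C$ projects orthogonally into this segment. For $y\in[a,b]$, let $t(y)$ be the largest distance from $y$ of a point of $C$ that projects to $y$. Put $t=0$ on the rest of the line $ab$. Let $I_Q$ be the projection of $3Q$ onto that line. Call $Q$ *wide* if $t(y)\ge\ell_Q$ for some $y\in I_Q$, and *narrow* otherwise.

Suppose $Q$ is wide. Then $C$ has a point $x$ that is at distance at least $\ell_Q$ from the line $ab$ and within $6\sqrt d\,\ell_Q$ of the centre of $Q$. Indeed, if no site of $S\cap3Q$ qualifies, then the line passes within $\ell_Q$ of $3Q$, and we take a point of $C$ at height exactly $\ell_Q$ above $y$.

The triangle $abx$ has an angle of at least $60^\circ$ at $x$, because $ab$ is a longest side. It therefore contains an equilateral triangle of side $\ell_Q$ with vertex $x$. This smaller triangle lies in the interior of $Q^*$. By (4), $\varphi_Q(C)=\Omega(w_Q)$, and $w_Q\geq\beta_S(Q)^2\ell_Q$. The wide cubes thus contribute $O(\Phi(C))$.

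Every narrow cube lies within $O(\ell_Q)$ of $[a,b]$. At each scale, only $O(1)$ of them have $I_Q$ within distance $|I_Q|$ of $a$ or $b$. These contribute $O(1)$ in total. For the others, convexity of $C$ gives $\max_{I_Q}t\le2\min_{I_Q}t$, by joining a highest point to $a$ and $b$. Since $\beta_S(Q)\ell_Q\le\max_{I_Q}t$,

$$\beta_S(Q)^2\ell_Q=O\Big(\int_{I_Q}\big(t(y)/\ell_Q\big)^2dy\Big).$$

A given $y$ lies in $I_Q$ for $O(1)$ narrow cubes at each scale, and only at scales $\ell_Q>t(y)$. The integrands therefore sum to $O(1)$ at each $y$. The narrow cubes contribute $O(1)$. □

**Lemma 5** (Cutting)**.** *There is a constant $L_0$ with the following property. Suppose no site or depot lies on $\partial C$, $\Phi(C)>L_0$, and $r(C)\ge F(\Phi(C))$. Then a hyperplane avoiding all sites and depots divides $C$ into cells $C^+,C^-$ with $r(C^\pm)>F(\Phi(C^\pm))$.*

*Proof.* Put $L=\Phi(C)$ and $h=L^{1-\gamma}$. Throughout, $L$ is assumed sufficiently large.

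We regard the terms of (6) as weighted *items*. An item is either a *piece* $K_Q=C\cap Q^*$ of weight $\varphi_Q(C)>0$, or a site of $P\cap C$, which has weight $s$ and is its own only anchor. Each item has weight $O(1)$, and the total weight is $L$. Choose the parameters $\lambda$ so that all anchors and all depots in $C$ are distinct. Call these points *marked*.

*Step 1: a central region.* Call a half-space *light* if the items with an anchor in it weigh less than $h$ in total. Let $Z$ be the set of points that lie in no light closed half-space. Since there are finitely many anchors, open half-spaces define the same set. Thus $Z$ is closed and convex, and $Z\subseteq C$.

Suppose an open half-space contains anchors of items of total weight at least $(d+1)h$. Choose one such anchor per item and take their weighted centrepoint. It lies both in $Z$ and in the half-space. In particular, $Z$ is non-empty.

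Choose orthonormal coordinates in which the John ellipsoid of $Z$ is centred at $0$, with semi-axes $a_1\ge\dots\ge a_d\ge0$ along the coordinate axes. Then $a_1=O(1)$ and

$$Z\subseteq B=\prod_i[-da_i,da_i].$$

Call an item *inner* if all its anchors lie in $B$, and *outer* otherwise. The complement of $B$ is covered by $2d$ open half-spaces that miss $Z$. Hence

$$\text{the outer items weigh at most }2d(d+1)h. \tag{7}$$

For an inner piece, $o\in B$ and each $v_i\in4B$. The whole piece therefore lies in $(1+4d^{3/2})B$. Moreover $a_2>0$. Otherwise the inner items would be collinear sites, of which there are at most two, contradicting (7).

*Step 2: a random family of cuts.* Choose $z$ uniformly in the John ellipsoid of $Z$, and choose $U$ independently. The *pencil* consists of the hyperplanes through $z$ with normal in $\operatorname{span}(u_1,u_2)$. These are the preimages of the lines through $\pi z$. Since $a_2>0$, almost surely $z$ lies on no line through two marked points. Almost surely, then, no hyperplane of the pencil contains two marked points, and $\pi$ maps no marked point to $\pi z$.

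We show that the largest weight of inner pieces met by a hyperplane of the pencil has expectation $o(h)$.

First consider inner pieces with $\ell_Q>a_2$. Such a piece has diameter $O(\ell_Q)$ and lies within $O(a_2)$ of a line. Thus $V(K_Q)=O(\ell_Qa_2)$, and its weight is $O(a_2)$. There are $O(1+a_1/\ell)=O(1/\ell)$ such pieces at scale $\ell$. Summing over dyadic $\ell>a_2$ gives total weight $O(1)$.

Call the remaining inner pieces *small*, and fix a point $x_Q$ in each, independently of $z$ and $U$. Take two small pieces with $\ell=\ell_Q\ge\ell_{Q'}$, and put $y=x_Q-x_{Q'}$. Suppose one hyperplane of the pencil meets both. Then $\pi x_Q$, $\pi x_{Q'}$ and $\pi z$ lie within $O(\ell)$ of a line and within $O(a_1)$ of each other. Thus

$$\big|\det\big(\pi y,\pi(z-x_Q)\big)\big|=O(\ell a_1). \tag{8}$$

Given $z$, the left side is distributed as $J\,|y\wedge(z-x_Q)|$, where $|\cdot\wedge\cdot|$ is the area of the parallelogram spanned by two vectors. Define

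$$\|y\|=\max\{a_2|y_1|,\ a_1|y_2|,\dots,a_1|y_d|\}.$$

The area is at least the absolute value of each minor $y_i(z-x_Q)_j-y_j(z-x_Q)_i$ with $i\neq j$. This minor is an affine function of $z$ whose range on the ellipsoid has length at least $2a_j|y_i|$. For $y\ne0$, some minor therefore has a range of length at least $2\|y\|$, and so has density $O(1/\|y\|)$. Consequently

$$\mathbb E\,|y\wedge(z-x_Q)|^{-1/2}=O(\|y\|^{-1/2}).$$

Using $\mathbb EJ^{-1/2}<\infty$, (8) and Markov's inequality, we obtain

$$\Pr(\text{some hyperplane of the pencil meets both pieces})=O\Big(\sqrt{\ell a_1/\|y\|}\Big). \tag{9}$$

Put $N=L^{2/(2d+1)}$ and fix $Q'$. If $\|y\|>N\ell a_1$, the probability in (9) is $O(N^{-1/2})$. Otherwise $x_Q$ lies in a box about $x_{Q'}$ with half-sides $N\ell a_1/a_2,N\ell,\dots,N\ell$. At scale $\ell$ there are $O(N^da_1/a_2)$ such pieces, each of weight $O(\ell)$. Summing over dyadic $\ell\le a_2$ gives total weight $O(N^d)$.

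Let $X$ be the largest weight of small pieces met by one hyperplane of the pencil. Then $X^2$ is at most the sum of the products of weights over all ordered pairs met by a common hyperplane of the pencil. Hence

$$\mathbb EX^2=O(LN^d+L^2N^{-1/2})=O\big(L^{2-1/(2d+1)}\big).$$

Since $\gamma<1/(4d+2)$, it follows that $\mathbb EX=o(h)$.

*Step 3: the load on each side.* Let $Y$ be the sum of four quantities:

* $X$;
* the weight of the inner pieces that are not small;
* the weight of the outer pieces for which the event in Lemma 3 fails;
* $\xi$ times the weight of all outer pieces.

By (7), $\mathbb EY\le4d(d+1)\xi h+o(h)<\theta h$. Fix $z$ and $U$ with $Y\le\theta h$ for which the almost sure properties of Step 2 hold.

Let $H$ be a half-space bounded by a hyperplane of the pencil that contains no marked point. Let $\sigma(H)$ be the weight of the items whose anchors all lie in $H$. We claim that

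$$\Phi(C\cap H)\le\sigma(H)+\theta h, \tag{10}$$

where an empty cell has load zero. Items counted in $\sigma(H)$ contribute at most their original weights. Other sites contribute nothing. Any other inner piece either misses $H$, or meets $\partial H$ and is accounted for in $Y$. Any other outer piece has an anchor outside $H$, and is accounted for in $Y$ by Lemma 3. This proves (10).

No item is counted on both sides, so $\sigma(H)+\sigma(H')\le L$. Since $z\in Z$, neither half-space is light, so $\sigma(H),\sigma(H')\le L-h$. As $F$ is increasing and convex,

$$\begin{aligned}
F(\sigma(H)+\theta h)+F(\sigma(H')+\theta h)&\le F(L-h+\theta h)+F(h+\theta h)\\
&\le\big(L-(1-\theta)h\big)g(L)+(1+\theta)h\,g(2h)\\
&\le F(L)-\theta h\,g(L).
\end{aligned} \tag{11}$$

The last line uses (5) and the limit $g(2h)/g(L)\to(1-\gamma)^\eta$.

*Step 4: dividing the robots.* Call $r(C\cap H)-F(\sigma(H)+\theta h)$ the *surplus* of $H$. By (11), opposite surpluses sum to at least $\theta hg(L)$.

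As $H$ rotates through the pencil, marked points cross its boundary one at a time. Each crossing changes the surpluses by $O(g(L))$. Their difference is negated by a half turn, so at some position it is $O(g(L))$ in absolute value. Since $h\to\infty$ with $L$, both surpluses are positive at this position. Together with (10), this proves the lemma. □

*Proof of Lemma 2 for $d\ge3$.* By (2), there is a constant $c_0$ such that $\Phi(C_0)\le c_0\operatorname{work}(P)$ in any units with $D,s\le1$. Take $D+s+c_0\operatorname{work}(P)g(r)/r$ as the unit. Then $\Phi(C_0)\le r/g(r)$, so $F(\Phi(C_0))\le r$.

Apply Lemma 5 recursively. Each cut leaves a depot on both sides, so the process terminates. Every final cell contains a depot and has load at most $L_0$. By Lemma 4 its work is $O(1)$. Dividing it among its depots gives each robot time $O(1)$. □

### 5.4 Analysis

Once the input plan and a common grid are known, Alg. 1 is local. The random grid needs only a shared shift, and meets the information bound in expectation. The power diagram depends on the depot locations and $T$. It is found by $O(m)$ resampling steps in expectation, each involving $O(1)$ neighbouring districts. Splitting uses only the sites and depots of one district. No communication is needed while the tours are executed.

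In the plane, the construction takes an expected polynomial number of arithmetic operations. A district with $r$ depots requires $r-1$ cuts, and each rotation is an angular sweep. To find a pivot, replace each edge of $\Gamma\cap C$ by the weighted midpoints of 100 equal parts. This changes the mass of any half-plane by at most $L/100$. A pivot can then be found in the arrangement of lines through pairs of these points, sites and depots, at the cost of a larger $L_0$. For $d\ge3$ we claim only the existence of the partition.

For example, one may select sites greedily and obtain the input plan from the algorithm of [Even *et al.*, 2004], adding $s/2$ to an edge for each endpoint that is a site. In the plane, with a constant-factor TSP solver for each robot, this gives a territorial plan whose expected information is at least $(1-\varepsilon)(1-1/e)$ times the optimum for that number of sites. Its time is $O(\Lambda)$ times the unrestricted optimum for the selected sites.

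### 5.5 Relation to Dynamic Vehicle Routing

The question in [Patten *et al.*, 2013] was motivated by dynamic vehicle routing, where a good single-vehicle policy yields a good team policy after partitioning. In both settings, the vehicles may first move to their regions. The next theorem gives a worst-case version of this principle, up to a constant factor. Using an approximate single-robot TSP solver multiplies the time bound by at most its approximation factor.

**Theorem 2** (Partitioning with Relocation)**.** *Fix $d\ge2$. In the model of Section 3, every plan of time $T$ can be replaced by a partitioned plan that observes the same sites in time $O(T)$, including travel from and to the depots.*

*Proof.* Let $T=1$. Take as centres a maximal set of depots with pairwise distances at least $1$. Perturb the centres slightly so that no site or depot lies on a Voronoi boundary. The Voronoi cell of $c$ contains $n_c\ge1$ depots and a set $P_c$ of observed sites, all within distance $3/2$ of $c$.

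Call two centres *neighbours* if their distance is at most $3$. Each centre has at most $\Delta=O(1)$ neighbours, including itself. In the given plan, $P_c$ is observed by robots from the cells of neighbours of $c$.

Let each centre $c$ lend $\lfloor n_c/\Delta\rfloor$ robots to each of its other neighbours and keep the rest. It then has $r_c\ge1$ robots, all starting within distance $O(1)$. The sum of $n_{c'}$ over its neighbours is at most $\Delta(r_c+\Delta)$. Hence $\operatorname{work}(P_c)=O(r_c)$. It remains to divide its cell into at most $r_c$ convex parts, each with work $O(1)$.

Choose a dyadic grid whose boundaries avoid the sites and in which $P_c$ lies in a cube of side $O(1)$. Form the tree of dyadic subcubes, deep enough that each leaf contains at most one site and $\beta_{P_c}$ vanishes at all smaller scales. Give a node $Q$ the weight $\sum\beta_{P_c}(Q')^2\ell_{Q'}$, summed over the $3^d$ cubes $Q'\subset3Q$ of the same size. Add $s$ to each leaf that contains a site. Every node has weight $O(1)$, and by (2) the total is $O(r_c)$.

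Working upwards, detach a subtree whenever its remaining weight reaches a constant $L_1$. Each component has weight at most $2^dL_1+O(1)$, and there are $O(r_c/L_1)$ detachments. A component represents its top cube with the top cubes of the components directly below it removed. By (2), the sites in this region have work $O(L_1+1)$.

A cube with $j$ disjoint dyadic holes can be divided into $O(j+1)$ boxes. Take the smallest dyadic cube containing all the holes, and divide its exterior into at most $2d$ boxes. If $j>1$, recurse on its children. Every such recursion separates some holes.

We obtain one box if nothing was detached, and $O(r_c/L_1)$ boxes otherwise. For large $L_1$ there are at most $r_c$ boxes. Extend the boundary boxes to infinity and intersect all boxes with the Voronoi cell. Split the resulting cells further if some robots remain unassigned. □

## 6 Lower Bound

The obstruction is a chain of increasingly large teams. Any team that helps its predecessors must enclose sites that only its successors are numerous enough to observe.

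*Proof of the lower bound in Theorem 1.* An instance with one site gives $\rho_d\ge1$, so we may assume that $\Lambda$ is large. Choose an even integer $k\ge10$ with

$$k=\Omega(\Lambda),\qquad\varepsilon\le\frac1{3k},\qquad2k^{3k}\le m.$$

Put $M=k^3$ and $o_i=(i,0,\dots,0)$ for $1\le i\le k$.

*Distributions.* Let $\nu_1$ be uniform on the unit ball about $o_1$. For $i<k$, obtain $\nu_{i+1}$ by contracting the average of $\nu_1,\dots,\nu_i$ towards $o_i$ by the factor $1/k$. By induction, $\nu_{i+1}$ has bounded density and is supported in the unit ball about $o_i$. The contraction maps any convex set $C$ containing $o_i$ into itself. For such a set,

$$\sum_{j\le i}\nu_j(C)\le k\,\nu_{i+1}(C). \tag{12}$$

*The instance.* Place $M^i$ depots, forming *level $i$*, within a small distance $\zeta$ of $o_i$. Put any remaining depots on the first axis, too far away to take part. Let $P_j$ consist of $nM^j$ independent samples from $\nu_j$. Almost surely the points are distinct and no three sites are collinear.

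For an absolutely continuous distribution, empirical measures converge almost surely, uniformly over convex sets [Ranga Rao, 1962]. Also, enlarging a convex set by $\zeta$ changes its volume inside a fixed ball by an amount that tends to zero uniformly with $\zeta$. Apply (12) to the $\zeta$-neighbourhood of $C$. For small $\zeta$ and large $n$, we can then fix the samples so that every convex $C$ containing a depot of level $i<k$ satisfies

$$\sum_{j\le i}\frac{|P_j\cap C|}{|P_j|}\le k\,\frac{|P_{i+1}\cap C|}{|P_{i+1}|}+\frac1{4m}. \tag{13}$$

Compress coordinates $2,\dots,d$ until all sites and depots are within $1/n$ of the first axis. This invertible affine map preserves (13). Set $s=1/n$ and

$$f(S)=\sum_{j=1}^k\frac{|S\cap P_j|}{|P_j|}.$$

*An unrestricted plan.* Give each robot of level $j$ its own $n$ sites of $P_j$, to be visited in order of first coordinate. Its travel is at most $6$ along the axis and at most $4$ across it. Its observation time is $1$. This plan has information $k$ and time at most $11$.

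*Territorial plans.* Consider a territorial plan of time at most $k/2$. Let $u_j$ be the unobserved fraction of $P_j$, and let $u=\sum_ju_j$.

The robots of level $i<k$ observe at most $knM^i/2$ sites in total. They therefore obtain information at most $k/(2M)$ from the sets $P_j$ with $j>i$. A site of $P_{i+1}$ in the interior of one of their territories is either observed by them or left unobserved. Summing (13) over these interiors shows that their information from $P_1,\dots,P_i$ is at most

$$k\Big(u_{i+1}+\frac{k}{2M}\Big)+\frac{M^i}{4m}.$$

All levels below $k$ together obtain at most

$$ku+\frac{(k-1)k(k+1)}{2M}+\frac14\le ku+1.$$

A robot of level $k$ cannot observe a site of $P_j$ with $j\le k/2$, since the round trip takes at least $k-4>k/2$. Therefore $k/2-u\le ku+1$, which gives

$$u\ge\frac{k/2-1}{k+1}>\frac13.$$

The plan has information $k-u<(1-\varepsilon)k$. Hence $\rho_d(m,\varepsilon)\ge k/22=\Omega(\Lambda)$. □

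The objective in this instance is additive. It is the mutual information obtained by observing independent Gaussian variables with suitable noise levels. The lower bound therefore arises from geometry alone, without any redundancy between observations.

## 7 Conclusion

We have determined the worst-case cost of convex partitioning for identical point robots in obstacle-free space of fixed dimension, with no three sites collinear. When robots may relocate, all information can be retained with a constant slowdown. When each robot must stay in its territory for the entire mission, the optimal slowdown is $\Theta(\log m/\log\log m)$. In the plane, sacrificing any fixed fraction of the information removes the dependence on team size, and the trade-off is tight up to constants.

Several questions remain. For $d\ge3$ our trade-off is tight when $\varepsilon\le\log^{-\eta}m$ for some fixed $\eta>0$. Removing the logarithmic factor from Lemma 2 would make it tight for all $\varepsilon\le1/2$. We have not given a running time bound for $d\ge3$ or optimised the constants. Finally, our partitions are built after the sites are selected. It would be useful to know when the same guarantees can be achieved by robots that select their sites independently.
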